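\documentclass[preprint]{imsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\startlocaldefs
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\m}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\fC}{\mathfrak C}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{The exact price of confidence and contamination in robust empirical risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Exact constants in robust ERM}

\begin{abstract}
Under Bernstein's condition with constant $D$, robust versions of empirical risk minimization are known to achieve excess risk of order $\bar\delta+D^2(s+\m O)/N$ with probability $1-e^{-s}$. Here $N$ is the sample size, $\m O$ is the number of adversarial outliers, and $\bar\delta$ measures the complexity of the class. We determine the second term exactly. In the worst case over classes, it equals $(1+o(1))D^2(\kappa s+\m O)/N$, where
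\[
\kappa=\sup_{p>0,\ p\ne1}\frac{(p-1)^2}{(p+1)(p-1-\log p)}\approx1.116 .
\]
The upper bound holds for general classes and losses and requires only two moments of the loss differences. It is attained by an estimator that does not depend on $s$, $\m O$ or $\bar\delta$. This estimator is a mixture of functions from the class, and in convex problems it can be replaced by a single function. The lower bound applies to all estimators. We also find the exact answer when the adversary is allowed to remove observations.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A learning algorithm that is run on raw data meets two kinds of atypical observations: those produced by the heavy tails of the distribution, and those planted by an adversary. Several methods are known to withstand both, with errors of optimal order. Their guarantees contain large or unspecified constants, so they do not say how much one more outlier, or one more digit of confidence, has to cost. This paper answers that question for general risk minimization.

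We work in the framework of Mathieu and Minsker \cite{MM}. Let $X_1,\ldots,X_N$ be i.i.d.\ with distribution $P$ on a measurable space $S$. Let $\m F$ be a class of real measurable functions on $S$, let $\ell:\mb R\to\mb R_+$ be a loss, and write $\ell_f=\ell\circ f$. We assume that differences of losses are integrable and that the risk has a minimizer $f_\ast\in\m F$. The excess loss and the excess risk of $f$ are
\[
\xi_f:=\ell_f-\ell_{f_\ast},\qquad \m E(f):=P\xi_f\ge0 .
\]
An adversary inspects the sample, removes at most $\m R$ observations and inserts at most $\m O$ arbitrary points. The result $X_1^\circ,\ldots,X_n^\circ$ is handed to the algorithm in any order. The model of \cite{MM} is the case $\m R=0$, and the model in which observations are replaced is covered by $\m R=\m O$.

We allow an algorithm to return a mixture. For $\m G\subseteq\m F$, let $\Pi(\m G)$ be the set of finitely supported probability measures on $\m G$. The rule that predicts with a function drawn from $\pi\in\Pi(\m F)$ has excess risk
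\[
\m E(\pi):=\int\m E(f)\,d\pi(f).
\]
If $\m F$ and $\ell$ are convex, the barycenter $\int f\,d\pi(f)$ belongs to $\m F$ and its excess risk is at most $\m E(\pi)$. In that case no randomization is needed.

\subsection{Organization of the paper.}

The estimators are defined in Section \ref{sec:construction}, and Section \ref{sec:overview} summarizes the results and relates them to earlier work. Section \ref{sec:comp} deals with existence and computation. Section \ref{sec:main} contains the precise upper and lower bounds, which are applied to three examples in Section \ref{sec:examples}. The main arguments are in Section \ref{sec:proofs}, and two auxiliary lemmas are proved in the appendix.

\subsection{Notation.}

We write $P_N$ for the empirical measure of the uncorrupted sample, and $\eps_1,\ldots,\eps_N$ for i.i.d.\ random signs independent of it. Given a scale parameter $\Delta>0$, the symbol $[x]$ denotes the projection of $x\in\mb R$ onto the interval $[-11\Delta,11\Delta]$. The letters $c,C$ stand for positive constants, which are absolute unless arguments are shown. We identify $f$ with the point mass at $f$. As usual, all suprema of random processes are assumed to reduce to suprema over countable index sets.

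\subsection{Robust comparisons and their equilibrium.}
\label{sec:construction}

Define
\begin{equation}
\label{eq:theta}
\theta_\ast:=\inf_{p>0,\ p\neq1}\frac{(p+1)(p-1-\log p)}{(p-1)^2},\qquad \kappa:=\frac1{\theta_\ast}.
\end{equation}
This ratio compares the integrands of the Kullback--Leibler divergence and of the triangular discrimination; see \cite{Top} for inequalities between the two. The bound $p-1-\log p\ge(p-1)^2/(2\max(p,1))$ and the choice $p=4$ give $1/2\le\theta_\ast<0.9$. The ratio tends to $\infty$, $1$ and $1$ as $p\to0$, $1$ and $\infty$, so the infimum is attained at some $p_\ast\ne1$. Numerically, $p_\ast\approx4.5$ and $\theta_\ast\approx0.896$.

For $0<\theta\le\theta_\ast$ and $0<b\le1$, set
\[
\varphi(x):=\min\{x^2-2x,\,99\},\qquad H_{\theta,b}(y):=\min\{b,\,\log(1+\theta y)\},\quad y\ge-1 .
\]
We compare a mixture $\pi$ with a function $g$ through the statistic
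\[
T_{\theta,b}(\pi,g):=\sum_{i=1}^nH_{\theta,b}\left(\int\varphi\left(\frac{\ell_f(X_i^\circ)-\ell_g(X_i^\circ)}{\Delta}\right)d\pi(f)\right).
\]
To first order in $1/\Delta$, it is proportional to the empirical risk of $g$ minus that of $\pi$. Given a nonempty, possibly data-dependent class $\m G\subseteq\m F$, our main estimator is any
\begin{equation}
\label{eq:pihat}
\wh\pi\in\Pi(\m G)\quad\text{such that}\quad\inf_{g\in\m G}T_{\theta,\theta}(\wh\pi,g)\ge-\theta .
\end{equation}
The default value of $\theta$ is $\theta_\ast$. If the problem is not convex and a single function is required, we use any $\wh f\in\m G$ such that
\begin{equation}
\label{eq:fhat}
\inf_{g\in\m G}T_{1/2,\log2}(\wh f,g)\ge\sup_{f\in\m G}\inf_{g\in\m G}T_{1/2,\log2}(f,g)-\frac12 .
\end{equation}

Several ingredients here are borrowed. The logarithm of a quadratic is Catoni's influence function \cite{Cat}. The estimator \eqref{eq:fhat} is a variant of the min-max estimator of Audibert and Catoni \cite{AC}, with a bounded score as in $\rho$-estimation \cite{BBS}. Resolving pairwise comparisons by a mixed equilibrium is the idea of maximal lotteries \cite{Fis}. What is specific to \eqref{eq:pihat} is that the mixture is placed \emph{inside} the logarithm. This allows $\theta$ to exceed Catoni's value $1/2$, and it allows the score to be capped as low as $\theta$. Our exact constants rest on these two features.

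\subsection{Overview of the results and comparison to earlier work.}
\label{sec:overview}

Suppose that $\var(\xi_f)\le D^2\m E(f)$ near $f_\ast$, in the sense of Assumption \ref{ass:bern} below. Let $\bar\delta$ be the complexity parameter of \cite{MM}, which is recalled in \eqref{eq:deltabar}. For the moment, take $\m R=0$.

\begin{theorem}[Informal]
\label{th:1.1}
Fix $\eta\in(0,1)$. There is an estimator of the form \eqref{eq:pihat}, not depending on $s$, $\m O$ or $\bar\delta$, such that
\[
\m E(\wh\pi)\le(1+\eta)\,D^2\,\frac{\kappa s+\m O}{N}+C(\eta)\Big(\bar\delta+\frac{D^2}N\Big)
\]
with probability at least $1-2e^{-s}$, whenever $\bar\delta$ and $(s+\m O+1)/N$ are below a fixed threshold.
\end{theorem}

\begin{theorem}[Informal]
\label{th:1.2}
Fix $\eta\in(0,1)$. There is a convex problem with $\bar\delta\le C(\eta)D^2/N$ in which, whenever $C(\eta)\le s+\m O\le c(\eta)N$, every estimator has excess risk at least
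\[
(1-\eta)\,D^2\,\frac{\kappa s+\m O}{N}
\]
with probability larger than $e^{-s}$, for some distribution and some adversary.
\end{theorem}

Thus both coefficients are optimal, and one estimator attains them together. For general $\m R$, the quantity $\kappa s+\m O$ is replaced by the explicit function $\Psi(s,\m O,\m R)$ in \eqref{eq:Psi}, and the two bounds match again. We compare these statements with three lines of work.

\begin{enumerate}
\item Mathieu and Minsker \cite{MM} minimize a robust proxy of the risk. Their remainder terms are of order $N^{-2/3}$ under two moments and $N^{-3/4}$ under four. Their strongest result, Theorem 3.4, gives $\bar\delta+C(\m F,P)(s+\m O)/N$ for a two-step estimator. It requires uniformly bounded fourth moments of the losses, and prior knowledge of a bound that involves $\bar\delta$, $D$, $s$, $\m O$ and these moments. In their regression example it covers $s\lesssim N^{1/4}$. Theorem \ref{th:1.1} makes no moment assumption beyond Bernstein's condition, uses only the constants in that condition, and covers $s\lesssim N$. Moreover, our precise bound involves a truncated complexity, which is at most of order $\bar\delta+D^2/N$ and can be much smaller (Section \ref{sec:finite}).

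\item Bounds of optimal order in $s$ are known for median-of-means tournaments \cite{LM}, and in both $s$ and $\m O$ for min-max median-of-means estimators \cite{LL,CLL} and trimmed means \cite{OR}. These papers treat quadratic or Lipschitz losses over convex classes. The closest to our setting is \cite[Theorem 2]{CLL}. For an $L$-Lipschitz loss with $\|f-f_\ast\|_{L_2}^2\le A\m E(f)$, so that $D^2=AL^2$, its remainder term is $576D^2k/N$ with $k\ge\max(2016s,7\m O/3)$. Its adaptive version requires the complexity to be known. The hypotheses of these works and ours are not nested. For instance, \cite{CLL} imposes Bernstein's condition on a single sphere, and \cite{OR} can exploit higher moments. None of them identifies the constants.

\item Exact constants are known for estimating a scalar mean \cite{Cat,LV,vPZ}. For the mean of a random vector, Gupta, Hopkins and Price \cite{GHP} determine the constant of the contamination term and improve that of the confidence term. Blanc \cite{Bla} determines the optimal error in binary classification under several types of adversarial noise, and shows that randomized hypotheses help. We are not aware of an earlier exact result for the confidence or the contamination term under Bernstein's condition. Note that the sub-Gaussian benchmark from mean estimation suggests the coefficient $2$ for $s$, which is larger than $\kappa$ (see Remark \ref{rem:select}).
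\end{enumerate}

Exactness is meant in the worst case over classes, and a particular problem may admit smaller constants. We do not optimize the constant in front of the complexity. As in the two-step method of \cite{MM}, the constant $D$ has to be known.

\section{Existence and computation.}
\label{sec:comp}

It is not obvious that \eqref{eq:pihat} has a solution. The reason it does is the following inequality, which says that no mixture loses against a function drawn from itself. This is the source of $\theta_\ast$ in the upper bound.

\begin{lemma}
\label{lemma:self}
Let $W,W'$ be i.i.d.\ real random variables taking finitely many values, and let $0<\theta\le\theta_\ast$. Then
\[
\mb E\,H_{\theta,\theta}\big(\mb E(\varphi(W'-W)\mid W)\big)\ge0 .
\]
\end{lemma}

\begin{lemma}
\label{lemma:exist}
For every dataset, every nonempty $\m G\subseteq\m F$ and all $\Delta>0$, $0<\theta\le\theta_\ast$, problem \eqref{eq:pihat} has a solution. If $\m G$ is finite, then $\max_\pi\min_gT_{\theta,\theta}(\pi,g)\ge0$.
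\end{lemma}

Both lemmas are proved in Section \ref{proof:exist}. Since $H_{\theta,\theta}$ is concave, \eqref{eq:pihat} is a convex feasibility problem for every loss $\ell$. If $\m G$ has $M$ elements, the concave function $\pi\mapsto\min_gT_{\theta,\theta}(\pi,g)$ is $Cn\theta$-Lipschitz in the $\ell_1$ norm. Entropic mirror ascent \cite{BT} therefore solves \eqref{eq:pihat} in $O(n^2\log M)$ steps, each of cost $O(nM^2)$. We make no computational claim for infinite classes.

\section{Upper and lower bounds for the excess risk.}
\label{sec:main}

\subsection{Preliminaries.}

The cost of confidence and contamination is described by
\begin{equation}
\label{eq:Psi}
\Psi_\theta(s,\m O,\m R):=\m O+\frac{s-\m R\log(1-\theta)}{\theta},\qquad
\Psi:=\inf_{0<\theta\le\theta_\ast}\Psi_\theta .
\end{equation}
In particular, $\Psi(s,\m O,0)=\kappa s+\m O$ and $\Psi(0,\m O,\m R)=\m O+\m R$. We use Bernstein's condition in the following form.

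\begin{assumption}
\label{ass:bern}
There are $D,\delta_0>0$ such that, for all $f\in\m F$,
\[
\var(\xi_f)\le D^2\,\m E(f)\,\max\{1,\m E(f)/\delta_0\}.
\]
\end{assumption}

The assumption remains true when $\delta_0$ is decreased. It follows from the hypotheses of \cite{MM}, namely that $\var(\xi_f)\le D^2\m E(f)$ whenever $\m E(f)\le\delta_B$, and that $\sigma^2:=\sup_f\var(\ell_f)<\infty$. Indeed, since $\var(\xi_f)\le4\sigma^2$, one can take $\delta_0=\min\{\delta_B,D^2\delta_B^2/(4\sigma^2)\}$.

Whenever Assumption \ref{ass:bern} is in force, we set
\[
\Delta:=D^2+\delta_0,\qquad \zeta_f:=\frac{\xi_f}{\max\{1,\m E(f)/\delta_0\}} .
\]
The assumption says that $\var(\zeta_f)\le D^2P\zeta_f$. Therefore
\begin{equation}
\label{eq:zeta}
P\zeta_f=\min\{\m E(f),\delta_0\},\qquad P\zeta_f^2\le\Delta\,P\zeta_f .
\end{equation}
Let $\Xi:=\{\xi_f:f\in\m F\}$ and $\Xi_0:=\{\zeta_f:f\in\m F\}$. We measure the size of a class $\m H$ that contains $0$ by a truncated version of the offset Rademacher complexity of \cite{LRS},
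\[
\fC(\m H,\eta):=\mb E\sup_{h\in\m H}\Big(\frac1N\sum_{i=1}^N\eps_i[h(X_i)]-\eta\,Ph\Big).
\]

For comparison, recall the complexity used in \cite{MM}. Let $\m F(\delta):=\{f\in\m F:\m E(f)\le\delta\}$ and
\[
\omega(\delta):=\sqrt N\,\mb E\sup_{f\in\m F(\delta)}|(P_N-P)\xi_f|.
\]
It is assumed there that $\omega\le\widetilde\omega$, where $\widetilde\omega$ is nondecreasing and $\widetilde\omega(\delta)/\delta^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. The parameter $\bar\delta$ is a fixed point of a large multiple of $\widetilde\omega/\sqrt N$. All we use is that
\begin{equation}
\label{eq:deltabar}
\widetilde\omega(\bar\delta)\le\sqrt N\,\bar\delta .
\end{equation}

\begin{lemma}
\label{lemma:complexity}
Let $\eta\in(0,1]$. Suppose that $0\in\m H$ and that $Ph^2\le\Delta Ph$ for all $h\in\m H$. Put
\[
r(t):=\mb E\sup_{h\in\m H,\ Ph\le t}\frac1N\sum_{i=1}^N\eps_i[h(X_i)].
\]
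\begin{enumerate}
\item[(a)] If $r(t)\le\eta t/8$ for all $t\ge\delta$, then $\fC(\m H,\eta)\le\eta\delta+38\Delta/(\eta N)$.
\item[(b)] If $\m H$ has $M$ elements, then $\fC(\m H,\eta)\le11\Delta\log M/(\eta N)$.
\item[(c)] Under Assumption \ref{ass:bern} and \eqref{eq:deltabar},
$\fC(\Xi_0,\eta)\le C(\gamma)\,\eta^{-\gamma/(1-\gamma)}\,\bar\delta+C\Delta/(\eta N)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{proof:complexity}. Below, $C_0$ and $c_0$ are absolute constants; the unoptimized values $C_0=10^5$ and $c_0=10^{-7}$ will do. Each upper bound holds on an event determined by $X_1,\ldots,X_N$ alone. On that event it is valid for all admissible corruptions and all solutions of \eqref{eq:pihat} or \eqref{eq:fhat}.

\subsection{A bound without Bernstein's condition.}

\begin{theorem}
\label{th:general}
Let $\wh\pi$ solve \eqref{eq:pihat} with $\m G=\m F$ and any $\Delta>0$, $0<\theta\le\theta_\ast$. For all $s>0$ and $\eta\in(0,1)$, with probability at least $1-e^{-s}$,
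\[
(2-\eta)\,\m E(\wh\pi)\le\frac1\Delta\int P\xi_f^2\,d\wh\pi(f)+\frac\Delta N\big(\Psi_\theta(s,\m O,\m R)+1\big)+C_0\,\fC(\Xi,\eta/C_0).
\]
\end{theorem}

Suppose that Bernstein's condition holds in its classical form, $P\xi_f^2\le D^2\m E(f)$ for all $f\in\m F$, and that $\m R=0$. Taking $\Delta=D^2$ and $\theta=\theta_\ast$, we obtain
\begin{equation}
\label{eq:global}
(1-\eta)\,\m E(\wh\pi)\le D^2\,\frac{\kappa s+\m O+1}N+C_0\,\fC(\Xi,\eta/C_0)
\end{equation}
with probability at least $1-e^{-s}$, with no restriction on $s$ or $\m O$.

\subsection{Fast rates with exact constants.}

Under Assumption \ref{ass:bern}, the functions that are far from $f_\ast$ have to be discarded first. Let $k:=\lceil n\delta_0/(100\Delta)\rceil$. For a function $h$ on $S$, let $\TS(h)$ be the sum of $h(X_1^\circ),\ldots,h(X_n^\circ)$ without the $k$ largest and the $k$ smallest terms. Define
\[
\wh{\m F}:=\Big\{f\in\m F:\ \sup_{g\in\m F}\TS(\ell_f-\ell_g)\le n\delta_0/2\Big\},
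\]
and put $\wh{\m F}:=\m F$ if this set is empty. The sample is not split, and only $D$ and $\delta_0$ are used. Our main result follows.

\begin{theorem}
\label{th:main}
Let Assumption \ref{ass:bern} hold, and take $\m G=\wh{\m F}$, $\Delta=D^2+\delta_0$ and $0<\theta\le\theta_\ast$. Let $s>0$ and $\eta\in(0,1)$, and suppose that
\begin{equation}
\label{eq:cond}
\frac\Delta N(s+\m O+\m R+1)+\fC(\Xi_0,1/C_0)\le c_0\delta_0 .
\end{equation}
Then each of the following inequalities holds with probability at least $1-2e^{-s}$:
\begin{align}
\label{eq:main1}
(1-\eta)\,\m E(\wh\pi)&\le\frac\Delta N\big(\Psi_\theta(s,\m O,\m R)+1\big)+C_0\,\fC(\Xi_0,\eta/C_0),\\
\label{eq:main2}
(1-\eta)\,\m E(\wh f)&\le\frac\Delta N\big(4s+3\m O+3\m R+1\big)+2C_0\,\fC(\Xi_0,\eta/C_0).
\end{align}
\end{theorem}

To obtain Theorem \ref{th:1.1}, decrease $\delta_0$ so that $\delta_0\le\eta D^2/4$, apply \eqref{eq:main1} with $\eta/4$ in place of $\eta$, and use Lemma \ref{lemma:complexity}(c). With probability at least $1-2e^{-s}$,
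\begin{equation}
\label{eq:final}
\m E(\wh\pi)\le(1+\eta)\,\frac{D^2}N\,\Psi_\theta(s,\m O,\m R)+C(\eta,\gamma)\Big(\bar\delta+\frac{D^2}N\Big),
\end{equation}
provided that $\bar\delta+D^2(s+\m O+\m R+1)/N\le c(\gamma)\delta_0$. The default $\theta=\theta_\ast$ gives $\Psi_\theta\approx1.116s+\m O+2.53\m R$, and it minimizes $\Psi_\theta$ for all $s$ and $\m O$ when $\m R=0$. When $\m R>0$, the best $\theta$ depends on the ratio $s/\m R$.

\subsection{The matching lower bound.}

\begin{theorem}
\label{th:lower}
For every $\eta\in(0,1)$ there are an integer $M=M(\eta)$ and constants $c(\eta),C(\eta)>0$ with the following property. For every $D>0$ there are a finite set $S$ and a class $\m F$, the convex hull of $M$ functions from $S$ to $[0,2D^2]$, such that the statement below holds for $\ell(x)=\max(x,0)$.

Let $s\ge1$, and let $\m O,\m R\ge0$ be integers with $C(\eta)\le s+\m O+\m R\le c(\eta)N$. Put $t:=D^2\Psi(s,\m O,\m R)/N$. Let $\widetilde\pi$ be any estimator with values in $\Pi(\m F)$; it may be randomized and may depend on all these parameters. Then there are a distribution $P$ and a randomized adversary such that
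\begin{equation}
\label{eq:lowerclass}
P\xi_f^2\le D^2\m E(f),\qquad\m E(f)\le t,\qquad\omega(\delta)\le D\sqrt{M\delta}
\end{equation}
for all $f\in\m F$ and $\delta>0$, and
\[
\Pr\big(\m E(\widetilde\pi)\ge(1-\eta)t\big)>e^{-s}.
\]
\end{theorem}

By \eqref{eq:lowerclass}, Assumption \ref{ass:bern} holds with every $\delta_0$, and \eqref{eq:deltabar} holds with $\gamma=1/2$ and $\bar\delta=MD^2/N$. For these problems, the last term of \eqref{eq:final} is therefore negligible as $s+\m O+\m R\to\infty$. Hence the leading term $D^2\Psi/N$ is exact throughout the range $1\ll s+\m O+\m R\ll N$.

\begin{remark}[Other Bernstein exponents]
Suppose that $P\xi_f^2\le D^2\m E(f)^\tau$ for all $f$, where $\tau\in[0,1]$. Put $\psi=(\Psi_\theta+1)/N$, $t=(D^2\psi)^{1/(2-\tau)}$ and $\Delta=t/\psi$. By concavity, $P\xi_f^2\le\Delta((1-\tau)t+\tau\m E(f))$, so Theorem \ref{th:general} gives
\[
(1-\eta)\,\m E(\wh\pi)\le(D^2\psi)^{1/(2-\tau)}+C_0\,\fC(\Xi,\eta/C_0).
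\]
For $\tau<1$, this choice of $\Delta$ depends on $s$, $\m O$ and $\m R$. Conversely, define $t$ in the same way with $\psi=\Psi/N$, and apply Theorem \ref{th:lower} with $t/\psi$ in place of $D^2$. Its distributions satisfy $P\xi_f^2\le(t/\psi)t^{1-\tau}\m E(f)^\tau=D^2\m E(f)^\tau$. So the leading term $(D^2\Psi/N)^{1/(2-\tau)}$ is exact for every $\tau$, including the case $\tau=0$ of slow rates.
\end{remark}

\begin{remark}[Mixtures are necessary]
\label{rem:select}
Let $\m F$ consist of the two functions $\pm x$, let $\ell(x)=\max(x,0)$, and let $X$ be normal with mean $\pm t$ and variance $D^2t$. By the Neyman--Pearson lemma, under one of the two signs, an estimator with values in $\m F$ has excess risk $t$ with probability at least $\Phi(-\sqrt{Nt}/D)$, where $\Phi$ is the standard normal distribution function. This exceeds $e^{-s}$ when $t=(2-\eta)D^2s/N$ and $s$ is large. Together with \eqref{eq:main2}, this places the optimal coefficient of $s$ in $[2,4]$ for estimators that must select one element of a nonconvex class. We do not determine it.
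\end{remark}

\section{Examples.}
\label{sec:examples}

In this section $\m R=0$ and $\theta=\theta_\ast$.

\subsection{Finite classes.}
\label{sec:finite}

If $\m F$ has $M+1$ elements, Lemma \ref{lemma:complexity}(b) bounds the complexity term in Theorem \ref{th:main} by $C\Delta\log(M+1)/(\eta N)$. In contrast, $\bar\delta$ can grow linearly in $M$. Let $S=\{0,\pm1,\ldots,\pm M\}$, and give mass $1/(2NM)$ to each nonzero point. Let the nonzero excess losses be
\[
t+D\sqrt{tNM}\,(I_{\{j\}}-I_{\{-j\}}),\quad j=1,\ldots,M,\qquad\text{where } t=\frac{D^2M}{e^2N}.
\]
They have mean $t$ and variance $D^2t$. With probability at least $1/e$, exactly one observation is nonzero, and then $\sup_f|(P_N-P)\xi_f|=et$. Hence $\omega(t)\ge\sqrt Nt$, which forces $\bar\delta\ge D^2M/(e^2N)$.

\subsection{Classification with a convex Lipschitz loss.}

Let $X=(Z,Y)$ with $Y=\pm1$, and let $f(z,y)=yg(z)$, where $g$ ranges over a convex subset of a $d$-dimensional subspace of $L_2$. Suppose that $\ell$ is convex and $L$-Lipschitz and that $\|f-f_\ast\|_{L_2}^2\le A\m E(f)$ for all $f$. Then $P\xi_f^2\le AL^2\m E(f)$. Contraction (Lemma \ref{lemma:contraction}) and the Cauchy--Schwarz inequality in an orthonormal basis give $r(t)\le L\sqrt{Atd/N}$ for $\m H=\Xi$. By \eqref{eq:global} and Lemma \ref{lemma:complexity}(a), the barycenter $\bar f\in\m F$ of $\wh\pi$ satisfies
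\[
\m E(\bar f)\le\frac{AL^2}N\Big((1+\eta)(\kappa s+\m O)+\frac{Cd}\eta\Big)
\]
with probability at least $1-e^{-s}$, for all $s$, $\m O$ and $\eta\in(0,1)$.

\subsection{Linear regression with quadratic loss.}

Let $Y=g_\ast(Z)+W$, where $\mb E(W|Z)=0$ and $\mb E(W^2|Z)\le\sigma^2$. Suppose that $g_\ast$ belongs to a $d$-dimensional linear space on which $\|u\|_{L_4}^4\le Q\|u\|_{L_2}^4$, and let $g$ range over this space. With $u=g-g_\ast$ we have $\xi_f=u^2-2Wu$, so
\[
\var(\xi_f)\le4\sigma^2\m E(f)+Q\m E(f)^2.
\]
Assumption \ref{ass:bern} holds with $D^2=4\sigma^2+Q\delta_0$ for any $\delta_0>0$.

Write $\zeta_f=\lambda\xi_f=v_1^2-2Wv_2$, where $\lambda\in(0,1]$, $v_1=\sqrt\lambda u$ and $v_2=\lambda u$. Then $|v_2|\le|v_1|$ and $\|v_1\|_{L_2}^2=P\zeta_f$. Put $B=2|W|+\sqrt{11\Delta}$. On the set $\{|v_2|\le|v_1|\}$, the map $(v_1,v_2)\mapsto[v_1^2-2Wv_2]$ is bounded by $B^2$, is constant for $|v_1|\ge B$, and is $5B$-Lipschitz for $|v_1|\le2B$. It is therefore $5B$-Lipschitz on the whole set.

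Maurer's inequality \cite{Mau} states that $\mb E\sup\sum_i\eps_i\phi_i(v^{(i)})\le\sqrt2\,\mb E\sup\sum_{i,j}L_i\eps_{ij}v^{(i)}_j$ for $L_i$-Lipschitz functions $\phi_i$ of vectors $v^{(i)}$ and independent signs $\eps_{ij}$. Since $\mb E(B^2|Z)\le C\Delta$, it yields $r(t)\le C\sqrt{\Delta td/N}$ for $\m H=\Xi_0$. Taking $\delta_0=c\eta\sigma^2/Q$ in Theorem \ref{th:main}, we find that
\[
\m E(\bar f)\le\frac{\sigma^2}N\Big((4+\eta)(\kappa s+\m O)+\frac{Cd}\eta\Big)
\]
with probability at least $1-2e^{-s}$, provided that $d+s+\m O\le c\eta N/Q$. The noise needs only two moments here, whereas a fourth moment of the loss requires eight.

\section{Proofs of the main results.}
\label{sec:proofs}

\subsection{Technical tools.}

The first two tools are standard. One is the contraction inequality with offsets \cite{MZ}. The other is Bousquet's form of Talagrand's inequality \cite[Theorem 12.5]{BLM}.

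\begin{lemma}
\label{lemma:contraction}
Let $u_1,\ldots,u_N,a$ be real functions on a set $\m T$, and let $\phi_1,\ldots,\phi_N$ be $L$-Lipschitz. Then
\[
\mb E\sup_{t\in\m T}\Big(\sum_i\eps_i\phi_i(u_i(t))-a(t)\Big)\le\mb E\sup_{t\in\m T}\Big(L\sum_i\eps_iu_i(t)-a(t)\Big).
\]
\end{lemma}

\begin{lemma}
\label{lemma:talagrand}
Suppose that $|h-Ph|\le U$ and $\var(h)\le v$ for all $h\in\m H$, and let $Z=\sup_{h\in\m H}(P_N-P)h$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
Z\le2\,\mb EZ+\sqrt{2vx/N}+4Ux/(3N).
\]
\end{lemma}

Lemma \ref{lemma:talagrand} sees only variances and uniform bounds, which is too coarse for exact constants. The next lemma keeps the full Laplace transform of every function in the class. Its Gaussian counterpart is the bound of McMullen and Vitale for the Wills functional \cite{McM,Vit}. Related bounds for partition functions on the discrete cube appear in the theory of nonlinear large deviations \cite{Eld,Aug}. We give a direct proof.

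\begin{lemma}
\label{lemma:wills}
Let $\{h_t,\ t\in\m T\}$ be a countable family of measurable functions with $\sup h_t-\inf h_t\le\log K$, and let $a_t\in\mb R$. Then
\[
\log\mb E\exp\sup_{t\in\m T}\Big(\sum_{i=1}^Nh_t(X_i)-N\log Pe^{h_t}-a_t\Big)
\le\mb E\sup_{t\in\m T}\Big(2K\sum_{i=1}^N\eps_ih_t(X_i)-a_t\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $\m T$ is finite. Let $Z$ be the supremum on the left, viewed as a function on $S^N$. Let $(Y_1,\ldots,Y_N)$ have the law $\nu$ with density $e^Z/\mb Ee^Z$ with respect to $P^{\otimes N}$, and let $\nu_i$ be the conditional law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$. Changing one coordinate changes $Z$ by at most $\log K$, so $d\nu_i/dP\le K$.

The chain rule for relative entropy gives
\[
\log\mb Ee^{Z(X_1,\ldots,X_N)}=\mb EZ(Y_1,\ldots,Y_N)-\sum_i\mb E\,\KL(\nu_i\|P).
\]
The Donsker--Varadhan inequality gives $\nu_ih_t-\log Pe^{h_t}\le\KL(\nu_i\|P)$ for all $t$. Therefore
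\begin{equation}
\label{eq:mart}
\log\mb Ee^{Z(X_1,\ldots,X_N)}\le\mb E\sup_t\Big(\sum_i\big(h_t(Y_i)-\nu_ih_t\big)-a_t\Big).
\end{equation}

Given $Y_1,\ldots,Y_N$, draw $X_1',\ldots,X_N'$ independently, with $X_i'$ distributed according to
\[
P+(\delta_{Y_i}-\nu_i)/K,
\]
where $\delta_y$ is the Dirac mass at $y$. This is a probability measure because $\nu_i\le KP$. Conditionally on $(Y_j,X_j')_{j<i}$, the variable $Y_i$ has law $\nu_i$, so $X_i'$ has law $P$. Thus $X_1',\ldots,X_N'$ are i.i.d.\ with law $P$. Moreover,
\[
h_t(Y_i)-\nu_ih_t=K\,\mb E\big(h_t(X_i')-Ph_t\mid Y_1,\ldots,Y_N\big).
\]
By Jensen's inequality, the right side of \eqref{eq:mart} is at most
\[
\mb E\sup_t\Big(K\sum_i\big(h_t(X_i')-Ph_t\big)-a_t\Big).
\]
Symmetrization, with $a_t/2$ assigned to each of the two copies of the sample, completes the proof.
\end{proof}

\subsection{Proof of Lemmas \ref{lemma:self} and \ref{lemma:exist}.}
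\label{proof:exist}

In this subsection $H=H_{\theta,\theta}$ and $T=T_{\theta,\theta}$.

\begin{proof}[Proof of Lemma \ref{lemma:self}]
\emph{Step 1: a scalar inequality.} We claim that, for all $z\in\mb R$,
\begin{equation}
\label{eq:scalar}
H(z^2+2z)\ge\theta(2z-z^2).
\end{equation}
The right side is at most $\theta$, so the cap in $H$ can be ignored. Let $p=1/(1+\theta(z^2+2z))>0$, so that $1-p=\theta p(z^2+2z)$. By \eqref{eq:theta},
\[
-\log p\ge1-p+\theta\frac{(p-1)^2}{p+1}
=\theta(2z-z^2)+\theta(p+1)\Big(z+\frac{p-1}{p+1}\Big)^2,
\]
which proves \eqref{eq:scalar}.

\emph{Step 2: the inequality without truncation.} Let $q(x)=x^2-2x$. Put $V=1-(W-\mb EW)$, $r=(\mb EV^2)^{1/2}\ge1$ and $U=|V|/r$. Since $\var(W)=r^2-1$,
\[
\mb E(q(W'-W)\mid W)=r^2-2+(2-V)^2\ge r^2-2+(2-rU)^2 .
\]
For fixed $U$, the derivative of the last expression in $r$ is $2r(1+U^2)-4U$, which is nonnegative for $r\ge1$. The expression is therefore at least its value at $r=1$, which is $z^2+2z$ with $z=1-U$. By \eqref{eq:scalar},
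\[
H\big(\mb E(q(W'-W)\mid W)\big)\ge\theta(1-U^2),
\]
and the right side has mean zero.

\emph{Step 3: truncation.} After a shift, we may assume that $0$ is a median of $W$. Let $\widetilde x$ denote the projection of $x$ onto $[-5,5]$. By Step 2 applied to $\widetilde W$, it suffices to show that, for every $w\in\mb R$,
\begin{equation}
\label{eq:clip}
H\big(\mb E\varphi(W-w)\big)\ge H\big(\mb Eq(\widetilde W-\widetilde w)\big).
\end{equation}

If $|w|\ge4$, then $|W-w|\ge4$ with probability at least $1/2$, and on this event $\varphi(W-w)\ge8$. Since $\varphi\ge-1$, we get $\mb E\varphi(W-w)\ge7/2$. As $\log(1+7\theta/2)\ge\theta$, the left side of \eqref{eq:clip} equals $\theta$, the maximum of $H$.

If $|w|<4$, then $\widetilde w=w$ and $|\widetilde W-w|<9$, so $q(\widetilde W-w)=\varphi(\widetilde W-w)$. When $W\neq\widetilde W$, either $W-w\ge\widetilde W-w\ge1$ or $W-w\le\widetilde W-w\le-1$. The function $\varphi$ is nonincreasing on $(-\infty,1]$ and nondecreasing on $[1,\infty)$. Hence $\varphi(W-w)\ge\varphi(\widetilde W-w)$ in all cases, and \eqref{eq:clip} follows.
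\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:exist}]
For each $i$, apply Lemma \ref{lemma:self} to $W=\ell_g(X_i^\circ)/\Delta$ with $g\sim\pi$. This gives $\int T(\pi,g)\,d\pi(g)\ge0$ for every $\pi$. Let $\m G$ be finite. The function $\int T(\pi,g)\,d\pi'(g)$ is continuous, concave in $\pi$ and linear in $\pi'$. By the minimax theorem,
\[
\max_\pi\min_gT(\pi,g)=\min_{\pi'}\max_\pi\int T(\pi,g)\,d\pi'(g)\ge0 .
\]

For general $\m G$, let $y(g)=(\ell_g(X_i^\circ)/\Delta)_{i\le n}\in\mb R^n$. Choose $g_1,g_2,\ldots\in\m G$ such that the vectors $y(g_j)$ are dense in $y(\m G)$. By the finite case, there are $\pi_m\in\Pi(\m G)$ with $T(\pi_m,g_j)\ge0$ for $j\le m$. Define
\[
F_{\pi,i}(x):=\int\big(99-\varphi(y_i(f)-x)\big)\,d\pi(f),
\]
so that $T(\pi,g)=\sum_iH\big(99-F_{\pi,i}(y_i(g))\big)$.

Pass to a subsequence along which the law of $y_i(f)$ under $\pi_m$ converges vaguely for each $i$. The function $99-\varphi$ is continuous with compact support. Hence $F_{\pi_m,i}$ converges pointwise and boundedly to some $F_i\in C_0(\mb R)$, and so weakly in $C_0(\mb R)$. The inequality $\sum_iH(99-F_i(y_i(g)))\ge0$ holds for every $g=g_j$, and by continuity for every $g\in\m G$. By Mazur's lemma in $C_0(\mb R)^n$, there are finite convex combinations $\pi$ of the $\pi_m$ for which $\max_i\|F_{\pi,i}-F_i\|_\infty$ is arbitrarily small. Since $H$ is Lipschitz, one of them solves \eqref{eq:pihat}.
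\end{proof}

\subsection{Proof of Theorems \ref{th:general} and \ref{th:main}.}

Both theorems rest on one deviation bound.

\begin{lemma}
\label{lemma:dev}
Let $\m F'\subseteq\m F$ be a deterministic class that contains $f_\ast$, and let $\Xi'=\{\xi_f:f\in\m F'\}$. Fix $\Delta,s,\eta>0$, $0<\theta\le\theta_\ast$ and $0<b\le1$. With probability at least $1-e^{-s}$, for all $\pi\in\Pi(\m F')$ and all corruptions,
\begin{multline*}
T_{\theta,b}(\pi,f_\ast)\le\frac{\theta N}\Delta\Big(\frac1\Delta\int P\xi_f^2\,d\pi(f)-(2-\eta)\m E(\pi)+C_0\fC(\Xi',\eta/C_0)\Big)\\
+s+b\,\m O-\m R\log(1-\theta).
\end{multline*}
\end{lemma}

\begin{proof}
Let $h_\pi=H_{\theta,b}\big(\int\varphi(\xi_f/\Delta)\,d\pi(f)\big)$. Its values lie between $\log(1-\theta)$ and $b$, so
\begin{equation}
\label{eq:corrupt}
T_{\theta,b}(\pi,f_\ast)\le\sum_{i=1}^Nh_\pi(X_i)+b\,\m O-\m R\log(1-\theta).
\end{equation}
Since $e^{H_{\theta,b}(y)}\le1+\theta y$ and $\varphi(x)\le x^2-2x$,
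\begin{equation}
\label{eq:laplace}
\log Pe^{h_\pi}\le\frac\theta\Delta\Big(\frac1\Delta\int P\xi_f^2\,d\pi(f)-2\m E(\pi)\Big).
\end{equation}

Put $a_\pi=\theta\eta N\m E(\pi)/\Delta$ and
\[
Z=\sup_{\pi\in\Pi(\m F')}\Big(\sum_ih_\pi(X_i)-N\log Pe^{h_\pi}-a_\pi\Big).
\]
As $\theta<0.9$, Lemma \ref{lemma:wills} applies with $K=10e$, and $H_{\theta,b}$ is $10\theta$-Lipschitz. Together with Lemma \ref{lemma:contraction}, this gives
\[
\log\mb Ee^Z\le\mb E\sup_\pi\Big(20K\theta\sum_i\eps_i\int\varphi\big(\xi_f(X_i)/\Delta\big)\,d\pi(f)-a_\pi\Big).
\]
The expression in parentheses is linear in $\pi$, so the supremum may be restricted to point masses. The function $\varphi$ is $20$-Lipschitz and equals $99$ outside $[-9,11]$, whence $\varphi(\xi_f/\Delta)=\varphi([\xi_f]/\Delta)$. Since $400K\le C_0$, a second application of Lemma \ref{lemma:contraction} yields
\[
\log\mb Ee^Z\le\frac{\theta N}\Delta\,C_0\,\fC(\Xi',\eta/C_0).
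\]
By Markov's inequality, $Z\le s+\log\mb Ee^Z$ with probability at least $1-e^{-s}$. It remains to combine this with \eqref{eq:corrupt} and \eqref{eq:laplace}.
\end{proof}

Theorem \ref{th:general} follows by taking $\m F'=\m F$ and $b=\theta$, because $T_{\theta,\theta}(\wh\pi,f_\ast)\ge-\theta$. For Theorem \ref{th:main} we also need the next lemma, which is proved in Appendix \ref{proof:screen}.

\begin{lemma}
\label{lemma:screen}
Under Assumption \ref{ass:bern} and \eqref{eq:cond}, with probability at least $1-e^{-s}$, we have $f_\ast\in\wh{\m F}\subseteq\m F(\delta_0)$ for all corruptions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the intersection of the events of Lemma \ref{lemma:screen} and of Lemma \ref{lemma:dev} with $\m F'=\m F(\delta_0)$. For this class, $\Xi'\subseteq\Xi_0$, and $P\xi_f^2\le\Delta\m E(f)$ by \eqref{eq:zeta}. Thus every $\pi\in\Pi(\wh{\m F})$ satisfies
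\begin{equation}
\label{eq:dev}
T_{\theta,b}(\pi,f_\ast)\le\frac{\theta N}\Delta\big(\Lambda-(1-\eta)\m E(\pi)\big),
\end{equation}
where
\[
\Lambda:=\frac{\Delta}{\theta N}\big(s+b\,\m O-\m R\log(1-\theta)\big)+C_0\fC(\Xi_0,\eta/C_0).
\]
For $b=\theta$ and $\pi=\wh\pi$, the left side of \eqref{eq:dev} is at least $-\theta$, since $f_\ast\in\wh{\m F}$. This proves \eqref{eq:main1}.

Now take $\theta=1/2$ and $b=\log2$, and drop these subscripts. We have $H(\varphi(x))+H(\varphi(-x))\ge0$ for all $x$. Indeed, if one of the two terms equals $\log2$, this follows from $H\ge-\log2$. Otherwise no truncation is active, and the sum is
\[
\log\big((1-x+x^2/2)(1+x+x^2/2)\big)=\log(1+x^4/4).
\]
Hence $T(f_\ast,g)\ge-T(g,f_\ast)$. By \eqref{eq:fhat} and \eqref{eq:dev},
\[
T(\wh f,f_\ast)\ge\inf_{g\in\wh{\m F}}T(f_\ast,g)-\frac12\ge-\frac{N\Lambda}{2\Delta}-\frac12 .
\]
Applying \eqref{eq:dev} to $\wh f$, we get $(1-\eta)\m E(\wh f)\le2\Lambda+\Delta/N$. Since $4\log2<3$, this proves \eqref{eq:main2}.
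\end{proof}

\subsection{Proof of Theorem \ref{th:lower}.}

We construct $M$ distributions with different risk minimizers. After a deviation of probability about $e^{-s}$ and the action of the adversary, all of them produce nearly the same data. Making several distributions indistinguishable by corruption is a classical device \cite{KL93}, and a simplex of hypotheses is also used in \cite{GHP}.

\emph{Step 1: parameters.} Let $\rho\in(0,1/20]$ be a small number that depends on $\eta$, and let $M=\lceil\rho^{-2}\rceil$. Put
\[
s'=(1-6\rho)(s-1),\qquad\beta=\big(\m O-\sqrt{\m O/\rho}\big)_+,\qquad\nu=\big(\m R-\sqrt{\m R/\rho}\big)_+,
\]
and $G=\Psi(s',\beta,\nu)$.

The function $\Psi$ is nondecreasing, positively homogeneous, and at least $\Sigma:=s+\m O+\m R$. It is also continuous on $\mb R_+^3$. Indeed, restricting the infimum in \eqref{eq:Psi} to $\theta\ge\theta_0$ gives a Lipschitz function that exceeds $\Psi$ by at most $\m R(-\theta_0^{-1}\log(1-\theta_0)-1)$, and this tends to $0$ locally uniformly as $\theta_0\to0$. If $\Sigma\ge C(\eta):=\rho^{-3}$, the $\ell_1$ distance between $(s',\beta,\nu)$ and $(s,\m O,\m R)$ is at most $9\rho\Sigma$. By homogeneity and uniform continuity, we can therefore fix $\rho$ so that
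\begin{equation}
\label{eq:G}
(1-\eta)\Psi(s,\m O,\m R)\le(1-\rho)G,\qquad G\le\Psi(s,\m O,\m R).
\end{equation}

Let $J(\theta)=\theta/(1-\theta)+\log(1-\theta)$. This function is increasing, and $J(\theta)\ge\theta^2/2$. Let $\theta$ be the largest point of $[0,\theta_\ast]$ with $\nu J(\theta)\le s'$, and put
\[
\mu=\frac\nu{1-\theta},\qquad\alpha=\frac{s'-\nu J(\theta)}{p_\ast-1-\log p_\ast}.
\]
Note that $\alpha=0$ unless $\theta=\theta_\ast$. The derivative of $x\mapsto\Psi_x(s',\beta,\nu)$ is $(\nu J(x)-s')/x^2$. So the infimum that defines $G$ is attained at $\theta$, or in the limit $x\to0$ if $\theta=0$. Substituting $s'=\nu J(\theta)+\alpha(p_\ast-1-\log p_\ast)$ and using the definition of $p_\ast$, we obtain
\begin{equation}
\label{eq:gain}
G=\alpha\frac{(p_\ast-1)^2}{p_\ast+1}+\beta+\mu .
\end{equation}

\emph{Step 2: the problem.} Let $S=\{o\}\cup\{a_m,b_m,c_m:\ m\le M\}$ and $z=(p_\ast-1)/(p_\ast+1)$. Let $\m F$ be the convex hull of the functions
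\[
f_m=D^2\big(1-zI_{\{a_m\}}+I_{\{b_m\}}-I_{\{c_m\}}\big),\qquad m=1,\ldots,M .
\]
For $j\le M$, define $P_j$ and $\widetilde P_j$ by the following table, in which $m\ne j$. The remaining mass is placed at $o$.
\[
\begin{array}{c|cccccc}
&a_j&a_m&b_j&b_m&c_j&c_m\\\hline
NP_j&p_\ast\alpha&\alpha&0&\beta&\mu&0\\
N\widetilde P_j&\alpha&\alpha&0&\beta&\nu&0
\end{array}
\]
We have $\alpha\le Cs'$ and $\mu\le10\nu$. If $c(\eta)$ is small enough, both distributions put mass at most $\rho/2$ outside $o$.

Under $P_j$, the difference $f_m-f_j$ with $m\ne j$ has mean and second moment
\[
\frac{D^2}N\big(z(p_\ast-1)\alpha+\beta+\mu\big)\quad\text{and}\quad\frac{D^4}N\big(z^2(p_\ast+1)\alpha+\beta+\mu\big).
\]
By \eqref{eq:gain}, these equal $t_0:=D^2G/N\le t$ and $D^2t_0$. Since $\ell_f=f$ on $\m F$, we have $f_\ast=f_j$. For $f=\sum_mw_mf_m$, convexity gives
\[
\m E(f)=(1-w_j)t_0,\qquad P_j\xi_f^2\le(1-w_j)D^2t_0=D^2\m E(f).
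\]
Also, $\omega(\delta)\le\min(1,\delta/t_0)\sqrt{MD^2t_0}\le D\sqrt{M\delta}$. This proves \eqref{eq:lowerclass}. By linearity, $\m E(\widetilde\pi)=(1-w_j)t_0$, where from now on $w$ is the weight vector of the barycenter of $\widetilde\pi$.

\emph{Step 3: the cost of the deviation.} Write $\KL(\widetilde P_j\|P_j)$ as the sum over atoms of $\widetilde q\log(\widetilde q/q)-\widetilde q+q$, where $\widetilde q$ and $q$ are the two masses. The atoms $a_j$ and $c_j$ contribute
\[
\big(\alpha(p_\ast-1-\log p_\ast)+\nu J(\theta)\big)/N=s'/N.
\]
The atom $o$ contributes at most $(\widetilde q-q)^2/q\le C(\alpha^2+(\mu-\nu)^2)/N^2$, and the other atoms contribute nothing. Here $\alpha^2\le Css'$ and $(\mu-\nu)^2\le100\nu^2\theta^2\le200\m Rs'$. Hence, if $c(\eta)$ is small enough,
\begin{equation}
\label{eq:KL}
N\,\KL(\widetilde P_j\|P_j)\le(1+\rho)s'\le(1-5\rho)(s-1).
\end{equation}

\emph{Step 4: the adversary.} The $j$-th adversary draws a Poisson variable $B$ with mean $\beta$, independent of the sample. It acts only if three conditions hold: $B\le\m O$, the sample contains at most $\m R$ copies of $c_j$, and it contains at least $\m R$ copies of $o$. In that case it removes exactly $\m R$ points, namely all copies of $c_j$ and the required number of copies of $o$. It then inserts $B$ copies of $b_j$ and $\m O-B$ copies of $o$, and lists the data in uniformly random order.

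Suppose that the sample is drawn from $\widetilde P_j$. By Chebyshev's inequality, each of the first two conditions fails with probability at most $\rho$. The same holds for the third by Markov's inequality, since $\m R\le N/2$.

The total number of observations of types $a$ and $b$ is binomial with success probability at most $\rho$. A binomial law with success probability $x$ is within total variation distance $x$ of the Poisson law with the same mean \cite{BH}. Given the total, the allocation among atoms is multinomial, as it is for independent Poisson counts. So the counts of the $a_m$ ($m\le M$) and of the $b_m$ ($m\ne j$) are jointly within distance $\rho$ of independent Poisson variables with means $\alpha$ and $\beta$.

When the adversary acts, these counts and $B$ determine the data up to order. The law of the corrupted data is therefore within total variation distance $4\rho$ of the following law $\mb Q$. Take independent Poisson$(\alpha)$ numbers of copies of each $a_m$ and Poisson$(\beta)$ numbers of copies of each $b_m$. Fill up to size $N+\m O-\m R$ with copies of $o$, and shuffle. If the counts exceed this size, return a fixed dataset. The law $\mb Q$ does not depend on $j$.

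\emph{Step 5: conclusion.} There is an index $j$ with $\mb E_{\mb Q}w_j\le1/M\le\rho^2$, so that $\mb Q(w_j>\rho)\le\rho$. Let $\widetilde u$ and $u$ be the probabilities of the event $\{w_j\le\rho\}$ when the sample is drawn from $\widetilde P_j$ and from $P_j$, respectively, and is corrupted by the $j$-th adversary. By Step 4, $\widetilde u\ge1-5\rho$. The data processing inequality and \eqref{eq:KL} give
\[
\widetilde u\log\frac1u\le N\,\KL(\widetilde P_j\|P_j)+\log2<(1-5\rho)s,
\]
because $\log2<1-5\rho$. Hence $u>e^{-s}$. On the event $\{w_j\le\rho\}$, we have $\m E(\widetilde\pi)\ge(1-\rho)t_0\ge(1-\eta)t$ by \eqref{eq:G}. This proves the theorem with $P=P_j$. \qed

\appendix

\section{Remaining proofs.}

\subsection{Proof of Lemma \ref{lemma:complexity}.}
\label{proof:complexity}

(a) Let $A=19\Delta/(\eta N)$ and $t_j=2^j\max(\delta,8A/\eta)$ for $j\ge0$. Let $Z_j\ge0$ be the supremum whose expectation is $r(t_j)$. Splitting $\m H$ according to the value of $Ph$ gives
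\[
\fC(\m H,\eta)\le\mb EZ_0+\sum_{j\ge1}\mb E(Z_j-\eta t_j/2)_+ .
\]
Apply Lemma \ref{lemma:talagrand} to the pairs $(\eps_i,X_i)$, with $U=11\Delta$ and $v=\Delta t_j$. With probability at least $1-e^{-x}$,
\[
Z_j\le\frac{\eta t_j}4+\sqrt{\frac{2\Delta t_jx}N}+\frac{15\Delta x}N\le\frac{3\eta t_j}8+Ax .
\]
Hence $\mb E(Z_j-\eta t_j/2)_+\le Ae^{-\eta t_j/(8A)}\le Ae^{-2^j}$, and the series is at most $A$. Finally, $\mb EZ_0\le\eta t_0/8\le\eta\delta+A$.

(b) Let $\lambda=\eta/(11\Delta)$. Since $\cosh x\le1+x^2$ for $|x|\le1$,
\[
\mb E\exp\Big(\lambda\sum_i\eps_i[h(X_i)]\Big)\le\exp(N\lambda^2Ph^2)\le\exp(N\lambda\eta Ph).
\]
Bounding the maximum by the sum and using Jensen's inequality, we get $\exp(N\lambda\fC(\m H,\eta))\le M$.

(c) For $\m H=\Xi_0$, contraction and desymmetrization give
\[
r(t)\le2\,\mb E\sup_{P\zeta_f\le t}|(P_N-P)\zeta_f|+\frac{\min(t,\delta_0)}{\sqrt N}.
\]
If $t<\delta_0$, the expectation is at most $\widetilde\omega(t)/\sqrt N$. If $t\ge\delta_0$, split $\m F$ into $\m F(\delta_0)$ and the shells $\m F(2^j\delta_0)\setminus\m F(2^{j-1}\delta_0)$, $j\ge1$. On the $j$-th shell, $\zeta_f$ is $\xi_f$ times a factor of at most $2^{1-j}$. So the expectation is at most
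\[
\frac1{\sqrt N}\sum_{j\ge0}2^{1-j}\widetilde\omega(2^j\delta_0)\le\frac2{1-2^{\gamma-1}}\,\frac{\widetilde\omega(t)}{\sqrt N}.
\]
By \eqref{eq:deltabar}, it follows that $r(t)\le C(\gamma)\bar\delta^{1-\gamma}t^\gamma+\sqrt{\Delta t/N}$ for $t\ge\bar\delta$. The claim now follows from part (a) with
\[
\delta=\max\Big\{\big(16C(\gamma)/\eta\big)^{1/(1-\gamma)}\bar\delta,\ \frac{256\Delta}{\eta^2N}\Big\}.
\]
\qed

\subsection{Proof of Lemma \ref{lemma:screen}.}
\label{proof:screen}

We follow the counting and truncation argument for trimmed means from \cite{LM2,OR}. Let $Z$ be the supremum of $(P_N-P)h$ over all functions $h=-[\zeta_f]$ and $h=[\zeta_f]^2/(11\Delta)$, $f\in\m F$. These functions are bounded by $11\Delta$, and their second moments are at most $\Delta\delta_0$ by \eqref{eq:zeta}. Symmetrization and contraction give
\[
\mb EZ\le6\,\mb E\sup_{f\in\m F}\frac1N\sum_i\eps_i[\zeta_f(X_i)]\le6\,\fC(\Xi_0,1/C_0)+6\delta_0/C_0 .
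\]
By Lemma \ref{lemma:talagrand} and \eqref{eq:cond}, with probability at least $1-e^{-s}$,
\[
Z\le\big(42c_0+12/C_0+\sqrt{2c_0}\big)\delta_0\le\delta_0/1000 .
\]
We work on this event.

Let $u=\delta_0/\Delta\le1$. By \eqref{eq:cond}, $\m O+\m R+1\le c_0Nu$. In particular, $|n-N|\le c_0N$ and $2k<n$. For each $f$, the number of indices $i$ with $|\zeta_f(X_i^\circ)|>11\Delta$ is at most
\[
\m O+\frac{NP_N[\zeta_f]^2}{121\Delta^2}\le Nu\Big(c_0+\frac1{121}+\frac1{11000}\Big)\le\frac{nu}{100}\le k .
\]
Hence $\TS(\zeta_f)=\TS([\zeta_f])$. The inequality $|x-[x]|\le x^2/(44\Delta)$ gives $P[\zeta_f]\ge P\zeta_f-\delta_0/44$. Therefore, for all $f\in\m F$,
\begin{align*}
\TS(\zeta_f)&\ge NP_N[\zeta_f]-11\Delta(2k+\m O+\m R)\\
&\ge nP\zeta_f-N\delta_0\Big(23c_0+\frac1{44}+\frac1{1000}\Big)-0.22\,n\delta_0\\
&>n\big(P\zeta_f-\delta_0/2\big).
\end{align*}

If $\m E(f)>\delta_0$, then $P\zeta_f=\delta_0$. Since $\TS$ is positively homogeneous, $\TS(\xi_f)\ge\TS(\zeta_f)>n\delta_0/2$, so $f$ violates the condition that defines $\wh{\m F}$. If $\m E(f)\le\delta_0$, then $\TS(\xi_f)=\TS(\zeta_f)>-n\delta_0/2$. In both cases $\TS(\ell_{f_\ast}-\ell_f)=-\TS(\xi_f)<n\delta_0/2$. Thus $f_\ast$ satisfies that condition, and $f_\ast\in\wh{\m F}\subseteq\m F(\delta_0)$. \qed

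\end{document}
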